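\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\SC}{\mathsf{S}}

\title{Moment Matching Determines the Sample Complexity\\ of Learning with Arbitrary Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many unlabeled test samples does a learner need in order to certify its predictions under an arbitrary distribution shift? For agnostic testable learning with distribution shift (TDS), the best general answer places this number between $\sqrt m$ and $m$, where $m$ is the sample size at which the Rademacher complexity becomes small. The same quadratic gap appears in identity testing against a class of distinguishers.

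We close both gaps up to one factor of $\log|\X|$, for every training marginal on a finite domain $\X$. The answer is the \emph{moment matching number}, which measures how well a random harmful shift can imitate the moments of the training marginal. The result extends to polytopes and convex sets under the Gaussian. We assume nothing about the test marginal. In this generality, both Rademacher complexity and the second moment method can be wrong by polynomial factors.

More generally, we characterize the sample complexity of testing a known distribution against \emph{any} family of alternatives, up to the same factor. The main step turns every polynomial statistic whose expectation under the alternative exceeds its noise level under the null into a tester, whatever its variance under the alternative. As a consequence, shifts that are detectable with $m$ samples remain detectable with $O(m\log|\X|/t^2)$ samples when they affect only a $t$ fraction of the population.
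\end{abstract}

\section{Introduction}

A predictor is often deployed on a population that differs from the one it was trained on. Domain adaptation theory bounds the resulting error by a distance between the two populations \cite{BBC10,MMR09}. \emph{Testable learning with distribution shift (TDS)} asks for more: after looking at unlabeled test data, the learner must either return a predictor that transfers or report a shift \cite{KSV24,CKK24}. The amount of test data it needs determines how soon after deployment a harmful shift can be caught.

Stavropoulos \cite{Sta26} recently gave a general estimate of this amount, by introducing the \emph{shift multiaccuracy} benchmark and relating it to the identity testing problem of Bun, Desai and Ferreira Pinto \cite{BDF26}. The upper and lower bounds in both works are quadratically apart, as are the earlier bounds for testable agnostic learning \cite{GKK23}. In this paper we identify a parameter that determines the sample complexity of TDS learning and of identity testing up to a logarithmic factor in the domain size.

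We begin with the model and the obstacles to a sharper bound, and then describe the parameter and the tester that attains it.

\paragraph{Agnostic TDS Learning}
Fix a class $\F$ of functions $\X\to\{\pm1\}$ and a known distribution $D$ on $\X$. As in the lower bound of \cite{Sta26}, our results on learning assume that $\F=-\F$ and $1\in\F$.

\begin{definition}[Agnostic TDS Learning \cite{Sta26}]\label{def:tds}
A learner receives i.i.d.\ labeled samples from an unknown distribution $\bar D$ with marginal $D$, and i.i.d.\ unlabeled samples from an arbitrary distribution $Q$. It either rejects or outputs a randomized hypothesis $h$. It is an $(\eps,\delta)$-agnostic TDS learner if, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] (soundness) any hypothesis it outputs satisfies
\[
\mathsf{SMAE}(\F,h):=\sup_{f\in\F}\Bigl(\Pr_{h,Q}[h(x)\ne f(x)]-\Pr_{\bar D}[y\ne f(x)]\Bigr)\le\eps;
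\]
\item[(b)] (completeness) it does not reject when $Q=D$.
\end{enumerate}
\end{definition}

The \emph{original formulation} \cite{KSV24,CKK24} instead fixes unobserved test labels and requires test error at most $\lambda+\mathsf{opt}+\eps$. Here $\mathsf{opt}$ is the least training error in $\F$, and $\lambda$ is the least sum of training and test errors in $\F$. Definition~\ref{def:tds} implies this guarantee \cite{Sta26}. Our bounds hold for both formulations.

Let $\mathcal R_m$ be the Rademacher complexity of $\F$ under $D$ at sample size $m$. The previous state of the art is as follows.

\begin{theorem}[\cite{Sta26,BDF26}]\label{thm:prior}
If $\mathcal R_m\le\eps$, then $m\cdot\mathrm{poly}(1/\eps)$ samples suffice for $(O(\eps),0.01)$-agnostic TDS learning. If $\mathcal R_m\ge C\eps$ and $m\ge C/\eps^2$ for a large constant $C$, then $(\eps,0.01)$-agnostic TDS learning needs $\Omega(\sqrt m)$ samples.
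\end{theorem}

A better analysis of Rademacher complexity cannot remove the gap. Since $Q$ is unrestricted, it may concentrate on configurations that samples from $D$ almost never contain. Appendix~\ref{app:comparison} gives classes $\F_1,\F_2,\dots$ that induce the same labelings on typical samples from $D$, but whose sample complexities are $k^{1/2},k^{2/3},k^{3/4},\dots$. On the same classes, the second moment method \cite{IS03} proves only a constant lower bound, whichever prior it is applied to. We therefore ask: \emph{which property of $\F$ and $D$ governs the number of test samples when the shift is arbitrary?}

\paragraph{Moment Matching}
Call $Q$ \emph{$\eps$-harmful} if it changes the mean of some $f\in\F$ by more than $\eps$. An adversary who draws a harmful $Q$ from a prior $\pi$ would like the central moments
\[
\mu_r=\E_{Q\sim\pi}\bigl[(Q-D)^{\otimes r}\bigr],\qquad r=1,2,\dots,
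\]
to be small. We measure $\mu_r$ in an explicit norm, which depends only on $D$, $r$ and a sample size $m$. The \emph{moment matching number} $\MM_\eps$ is the first $m$ at which no prior keeps $\mu_1,\dots,\mu_m$ in their unit balls (Definition~\ref{def:mm}). Our main result on learning, Theorem~\ref{thm:tds}, gives
\[
\Omega\bigl(\MM_{4\eps}\bigr)\ \le\ \text{optimal number of test samples}\ \le\ O\bigl(\MM_{\eps/8}\cdot\log|\X|+\eps^{-2}\bigr).
\]
The number of training samples is governed separately by metric entropy. On $\{\pm1\}^d$, a gap that could be exponential in $d$ is thus reduced to a factor of $d$.

\paragraph{Testing from Expectations}
These bounds come from Theorem~\ref{thm:main}, which applies to every family of alternatives. It says that moment matching is a complete method for proving lower bounds on testing against a known distribution, up to a factor of $\log|\X|$.

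The difficult direction is to build a tester when moments cannot be matched. Duality supplies polynomial statistics such that, under each alternative, one of them has a large \emph{expectation}. The usual next step would be to bound its variance under the alternative. Here that is impossible: the expectation may come entirely from sample points that are almost never observed.

Our tester supplies the missing points itself. It splits the sample into $r$ blocks and evaluates a statistic that is linear in each block. It then maximizes over all ways of replacing some blocks by single points of the domain. Under the alternative, each block either retains a constant fraction of the expectation on its own, or can be replaced by one point that does. The total loss is $2^{O(r)}$. A constant factor more data pays for it, because the noise under the null also decays exponentially in $r$. The maximization costs the factor $\log|\X|$.

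\section{Preliminaries}

\paragraph{Notation}
A \emph{kernel of order $r$} is a bounded measurable function $\kappa:\X^r\to\R$. We extend it multilinearly to signed measures:
\[
\kappa(\nu_1,\dots,\nu_r)=\int\kappa\,d\nu_1\cdots d\nu_r,\qquad \kappa[\nu]=\kappa(\nu,\dots,\nu).
\]
In particular, $g(Q-D)=\E_Qg-\E_Dg$ for a function $g$ on $\X$. The point mass at $z$ is $e_z$. For $I\subseteq[r]$ and $z\in\X^I$, we write $\kappa(z,\cdot)$ for $\kappa$ with the arguments in $I$ fixed to $z$. Its $L_2$ norm, with the other arguments drawn independently from $D$, is $\|\kappa(z,\cdot)\|_D$. When $I=[r]$ this is $|\kappa(z)|$. For a random vector $Z$, let $\|Z\|_{L_p}=(\E\|Z\|^p)^{1/p}$. All priors are finitely supported.

\paragraph{Testers}
A \emph{tester} for a family $\Q$ of distributions accepts $D$ with probability at least $0.9$ and rejects each $Q\in\Q$ with probability at least $0.9$. Let $\SC(\Q)$ be the least number of i.i.d.\ samples that such a tester needs. A majority vote over $O(\log(1/\delta))$ runs reduces both errors to $\delta$. The $\F$-identity testing problem of \cite{BDF26} is the case
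\[
\Q_\eps=\Bigl\{Q:\ \sup_{f\in\F}|\E_Qf-\E_Df|>\eps\Bigr\},\qquad \eps\in(0,1).
\]

\paragraph{Probabilistic Tools}
We use two standard inequalities. In both, $\xi_1,\dots,\xi_n$ are i.i.d.\ and centered, $\|\xi_j\|\le b$, and $\sigma^2=\sum_j\E\|\xi_j\|^2$.

\begin{fact}[Berry--Esseen, see \cite{She10}]\label{fact:be}
If the $\xi_j$ are real and $\sigma>0$, then the distribution functions of $\sum_j\xi_j$ and $\mathcal N(0,\sigma^2)$ differ by at most $b/\sigma$ everywhere.
\end{fact}

\begin{fact}[{\cite[Theorem 4.1]{Pin94}}]\label{fact:pinelis}
There is a universal constant $K\ge1$ such that, if the $\xi_j$ take values in a Hilbert space and $p\ge2$, then $\|\sum_j\xi_j\|_{L_p}\le K(\sqrt p\,\sigma+pb)$.
\end{fact}

\section{Our Characterization}

We first assign a noise level to each kernel. An empirical mean over $n$ samples from $D$ fluctuates by about $n^{-1/2}$ times an $L_2$ norm, and a single sample moves it by $n^{-1}$ times a function value. The following definition allows either effect in each argument.

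\begin{definition}[Moment Matching Number]\label{def:mm}
The \emph{tolerance} of a kernel $\kappa$ of order $r$ at block size $n>0$ is
\[
\|\kappa\|_n=\max_{I\subseteq[r]}\ \sup_{z\in\X^I}\ n^{-|I|}\,n^{-(r-|I|)/2}\,\|\kappa(z,\cdot)\|_D .
\]
A prior $\pi$ on distributions is \emph{$m$-matching} if, for all $r\in[m]$ and all kernels $\kappa$ of order $r$,
\[
\bigl|\E_{Q\sim\pi}\,\kappa[Q-D]\bigr|\le\|\kappa\|_{m/r}.
\]
The \emph{moment matching number} $\MM(\Q)$ is the least positive integer $m$ such that no prior on $\Q$ is $m$-matching, or $\infty$ if there is no such integer. We set $\MM(\emptyset)=0$ and $\MM_\eps=\MM(\Q_\eps)$.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:scaling}
\|\kappa\|_{cn}\le c^{-r/2}\|\kappa\|_n\qquad\text{for all }c\ge1 .
\end{equation}
In particular, an $m$-matching prior is also $m'$-matching for $m'\le m$.

\begin{remark}
Suppose that $\X$ is finite and $D$ has full support. By duality of norms, $\pi$ is $m$-matching exactly when each moment $\mu_r$ with $r\le m$ can be split as $\sum_{I\subseteq[r]}\mu_{r,I}$ with
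\[
\sum_{I\subseteq[r]}\Bigl(\frac mr\Bigr)^{(r+|I|)/2}\sum_{z\in\X^I}\Biggl(\sum_{x\in\X^{[r]\setminus I}}\frac{\mu_{r,I}(z,x)^2}{\prod_{i\notin I}D(x_i)}\Biggr)^{1/2}\le1 .
\]
The term $I=\emptyset$ is the norm used by the second moment method. The term $I=[r]$ is the $\ell_1$ norm behind birthday arguments.
\end{remark}

The ingredients of the definition have several precedents. For $r=1$, the tolerance has the form of the VSTAT tolerance \cite{FGR17}. For larger $r$, such mixed norms appear in moment inequalities for $U$-statistics \cite{GLZ00} and in global hypercontractivity \cite{KLLM24}. Treating the orders separately is the idea of sample-wise degree \cite{BBH21}.

The closest earlier completeness results for moment matching concern symmetric properties \cite{Val11,VV11} and the estimation of linear functionals \cite{PW19}. The last two also use convex duality. For unstructured alternatives in Gaussian noise, \cite{ABDL10} gives general upper and lower bounds, and Shamov \cite{Sha16} shows qualitatively that undetectability forces finite moments after a change of prior. Testers for correlated alternatives on the hypercube control the variance by additional tests designed for the problem at hand \cite{OZ18,CCK21}. Buckser and Wein \cite{BW26} discuss why a large expectation is usually not regarded as an upper bound. Our result, that it does yield one after a logarithmic loss, is analogous to the theorem on fractional expectation thresholds \cite{FKNP21}, although the proofs are unrelated.

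\subsection{Identity Testing}

\begin{theorem}[Main Theorem]\label{thm:main}
For every distribution $D$ on a finite domain $\X$ with $|\X|\ge2$, and every family $\Q$ of distributions on $\X$,
\[
\frac{\MM(\Q)}{200}\ \le\ \SC(\Q)\ \le\ O\bigl(\MM(\Q)\cdot\log|\X|\bigr).
\]
The implied constant is universal. The lower bound also holds on infinite domains.
\end{theorem}

With $\Q=\Q_\eps$, this characterizes $\F$-identity testing for every $\F$, with no change in $\eps$. Proposition~\ref{prop:log} shows that, for general families, the factor $\log|\X|$ is optimal up to $\log\log|\X|$.

\paragraph{Sample Complexity Lower Bound}
We expand the rejection probability of a tester around $D$ and bound the tolerance of each term.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume that $\Q\ne\emptyset$ and $m=\SC(\Q)<\infty$. Let $\varphi:\X^m\to[0,1]$ be the rejection probability of a tester. By averaging over permutations, we may take $\varphi$ to be symmetric. Define
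\[
\kappa_r(x_1,\dots,x_r)=\varphi(e_{x_1}-D,\dots,e_{x_r}-D,D,\dots,D).
\]
Write $Q=D+(Q-D)$ in each argument of $\varphi$. Since $Q-D$ has total mass zero, every $Q\in\Q$ satisfies
\begin{equation}\label{eq:expansion}
0.8\le\varphi[Q]-\varphi[D]=\sum_{r=1}^m\binom mr\kappa_r[Q-D].
\end{equation}

Fix $j\le r$ and $z\in\X^j$. The function $\varphi(e_{z_1}-D,\dots,e_{z_j}-D,\cdot)$ has $m-j$ arguments and is bounded by $2^j$. In its Hoeffding decomposition under $D$, the component indexed by a set $J$ of size $r-j$ is $\kappa_r(z,x_J)$. These components are orthogonal and have equal norms. Hence
\[
\|\kappa_r(z,\cdot)\|_D^2\le4^j\binom{m-j}{r-j}^{-1}\le4^j(r/m)^{r-j}.
\]
As $\kappa_r$ is symmetric, it follows that $\|\kappa_r\|_{m/r}\le(2r/m)^r$.

Suppose that a prior on $\Q$ is $200m$-matching. Averaging \eqref{eq:expansion} over it and using \eqref{eq:scaling} gives the contradiction
\[
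0.8\le\sum_{r=1}^m\Bigl(\frac{em}r\Bigr)^r200^{-r/2}\Bigl(\frac{2r}m\Bigr)^r\le\sum_{r\ge1}\Bigl(\frac{2e}{\sqrt{200}}\Bigr)^r<0.7. \qedhere
\]
\end{proof}

\paragraph{Sample Complexity Upper Bound}
For the rest of this subsection, $\X$ is finite and $|\X|\ge 2$. The upper bound rests on the following theorem, whose only hypothesis about $Q$ concerns an expectation.

\begin{theorem}[Testing from Expectations]\label{thm:expectations}
For $r\in[m]$, let $\kappa_r$ be a kernel of order $r$ with $\|\kappa_r\|_{m/r}\le1$. Then the family
\[
\Bigl\{Q:\ \max_{r\in[m]}\bigl|\kappa_r[Q-D]\bigr|\ge1\Bigr\}
\]
has a tester that uses $O(m\log|\X|)$ samples.
\end{theorem}

We describe the statistic for one kernel $\kappa$ of order $r$. Take $r$ independent blocks of $n$ samples. Let $W_i$ be the empirical distribution of block $i$ minus $D$, and set
\begin{equation}\label{eq:statistic}
\V_i=\{W_i\}\cup\{e_z/n:z\in\X\},\qquad
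T(\kappa)=\max_{V_1\in\V_1,\dots,V_r\in\V_r}\bigl|\kappa(V_1,\dots,V_r)\bigr| .
\end{equation}
We first analyze a single block under an arbitrary alternative.

\begin{lemma}\label{lem:block}
Let block $i$ be drawn from $Q$, and let $g:\X\to\R$ satisfy $a:=g(Q-D)\ne0$. Then $Y=\max_{V\in\V_i}|g(V)|$ is positive and $\E\sqrt{|a|/Y}\le16$.
\end{lemma}

\begin{proof}
We have $Y\ge\|g\|_\infty/n>0$. We claim that
\begin{equation}\label{eq:smallball}
\Pr[Y\le t|a|]\le5t^{2/3}\qquad\text{for all }t>0 .
\end{equation}
This is trivial if $t>1/2$ or if $\|g\|_\infty/n>t|a|$, so assume that neither holds. Then $g(W_i)-a$ is a sum of $n$ i.i.d.\ centered variables, each bounded by $2t|a|$. Let $\sigma^2$ be the variance of this sum. If $\sigma=0$, then $Y\ge|a|$ and \eqref{eq:smallball} holds. Otherwise, Chebyshev's inequality gives
\[
\Pr\bigl[|g(W_i)|\le t|a|\bigr]\le\frac{4\sigma^2}{a^2},
\]
while Fact~\ref{fact:be} gives
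\[
\Pr\bigl[|g(W_i)|\le t|a|\bigr]\le\frac{2t|a|}{\sigma\sqrt{2\pi}}+2\cdot\frac{2t|a|}\sigma\le\frac{5t|a|}\sigma .
\]
The geometric mean of these bounds with weights $1/3$ and $2/3$ is $(100t^2)^{1/3}$, which does not depend on $\sigma$. This proves \eqref{eq:smallball}. Consequently,
\[
\E\sqrt{|a|/Y}\le1+\int_1^\infty5u^{-4/3}\,du=16. \qedhere
\]
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If the blocks are drawn from $Q$ and $|\kappa[Q-D]|\ge1$, then $\Pr[T(\kappa)\le\tau^r]\le(16\sqrt\tau)^r$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Put $U=Q-D$ and $a_0=\kappa[U]$. We reveal the blocks in order and choose $V_1,\dots,V_r$ greedily. Given $V_1,\dots,V_{i-1}$, let
\[
g_i(x)=\kappa(V_1,\dots,V_{i-1},e_x,U,\dots,U).
\]
Choose $V_i\in\V_i$ to maximize $|g_i(V_i)|$, and put $a_i=g_i(V_i)$. These choices depend on $Q$, but they are made only in the analysis.

The function $g_i$ is determined by the first $i-1$ blocks, and $g_i(U)=a_{i-1}$. By induction and Lemma~\ref{lem:block}, each $a_i$ is nonzero and
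\[
\E\Bigl[\sqrt{|a_{i-1}/a_i|}\ \Big|\ W_1,\dots,W_{i-1}\Bigr]\le16 .
\]
Therefore $\E\sqrt{|a_0/a_r|}\le16^r$. Since $|a_0|\ge1$ and $T(\kappa)\ge|a_r|$, we obtain $\E[T(\kappa)^{-1/2}]\le16^r$. Markov's inequality finishes the proof.
\end{proof}

Next we show that the maximum in \eqref{eq:statistic} stays small under the null. We iterate Fact~\ref{fact:pinelis} over the blocks, in the manner of \cite{GLZ00}. Set $p=2+\ln|\X|$, so that $(|\X|+1)^{1/p}\le e$.

\begin{lemma}[Completeness]\label{lem:complete}
Suppose that $\|\kappa\|_{n_0}\le1$ and $n\ge Cpn_0$ for some $C\ge1$. If the blocks are drawn from $D$, then $\E\,T(\kappa)\le(20K/\sqrt C)^r$.
\end{lemma}

\begin{proof}
Let $\alpha=K\sqrt{p/n}$ and $\beta=2eKp/n$. We claim that, for every Hilbert space $\mathcal H$ and every $g:\X^s\to\mathcal H$,
\begin{equation}\label{eq:iterated}
\|g(W_1,\dots,W_s)\|_{L_p}\le\sum_{J\subseteq[s]}\alpha^{s-|J|}\beta^{|J|}\max_{z\in\X^J}\|g(z,\cdot)\|_D .
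\end{equation}
We use induction on $s$. The case $s=0$ is trivial. For $s\ge1$, let $G(x)=g(W_1,\dots,W_{s-1},e_x)$. Conditionally on the first $s-1$ blocks, $G(W_s)$ is the sum of the i.i.d.\ centered vectors $(G(x_j)-\E_DG)/n$. By Fact~\ref{fact:pinelis}, its conditional $L_p$ norm is at most
\[
\alpha\|G\|_D+\frac{2Kp}n\max_{x\in\X}\|G(x)\|.
\]
Now take the $L_p$ norm over the first $s-1$ blocks. The $L_p$ norm of a maximum of $|\X|$ variables is at most $|\X|^{1/p}\le e$ times the largest of their $L_p$ norms. Thus
\[
\|g(W_1,\dots,W_s)\|_{L_p}\le\alpha\bigl\|\,\|G\|_D\bigr\|_{L_p}+\beta\max_{x\in\X}\|G(x)\|_{L_p}.
\]
For the first term, view $g$ as a function of $s-1$ arguments with values in the Hilbert space $L_2(D;\mathcal H)$. The induction hypothesis bounds this term by the summands of \eqref{eq:iterated} with $s\notin J$. For the second term, apply the induction hypothesis to $g(\cdot,x)$. This gives the summands with $s\in J$ and proves the claim.

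Consider one of the choices in \eqref{eq:statistic}, with $V_i=e_{z_i}/n$ for $i\in I$ and $V_i=W_i$ for $i\notin I$. Since $\|\kappa\|_{n_0}\le1$, fixing any $j$ arguments of $\kappa$ leaves a function of norm at most $n_0^{j}\,n_0^{(r-j)/2}$. Applying \eqref{eq:iterated} to $\kappa(z,\cdot)$ therefore gives
\[
\|\kappa(V_1,\dots,V_r)\|_{L_p}\le\Bigl(\frac{n_0}n\Bigr)^{|I|}\bigl(\alpha\sqrt{n_0}+\beta n_0\bigr)^{r-|I|}\le\Bigl(\frac{7K}{\sqrt C}\Bigr)^r .
\]
There are $(|\X|+1)^r\le e^{pr}$ choices. Hence $\E\,T(\kappa)\le\|T(\kappa)\|_{L_p}\le(7eK/\sqrt C)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expectations}]
Let $\tau=160^{-2}$ and $C=(220K/\tau)^2$. Draw $\lceil Cpm\rceil+m$ samples. For each $r\in[m]$, form $r$ disjoint blocks of size $\lceil Cpm/r\rceil$ from these samples and compute $T(\kappa_r)$. Reject if $T(\kappa_r)>\tau^r$ for some $r$.

Under $D$, Lemma~\ref{lem:complete} with $n_0=m/r$, Markov's inequality and a union bound show that the rejection probability is at most $\sum_{r\ge1}11^{-r}=0.1$. If $|\kappa_r[Q-D]|\ge1$ for some $r$, then by Lemma~\ref{lem:sound} the acceptance probability under $Q$ is at most $10^{-r}\le0.1$.
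\end{proof}

It remains to find kernels that work for all of $\Q$ at once.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Assume that $\Q\ne\emptyset$ and $m=\MM(\Q)<\infty$. Let $\mathcal K$ be the set of sequences $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_m)$ in which $\kappa_r$ has order $r$ and $\|\kappa_r\|_{4m/r}\le1$. It is a convex and compact subset of a finite-dimensional space. Define
\[
\Gamma(\boldsymbol\kappa,Q)=\sum_{r=1}^m2^{-r}\kappa_r[Q-D].
\]

Let $\pi$ be any prior on $\Q$. It is not $m$-matching, so some kernel $\kappa$ of order $r\le m$ has $\|\kappa\|_{m/r}=1$ and $\E_\pi\kappa[Q-D]>1$. By \eqref{eq:scaling}, the sequence with $\kappa_r=2^r\kappa$ and all other entries zero lies in $\mathcal K$. It satisfies $\E_\pi\Gamma(\boldsymbol\kappa,Q)>1$.

By the minimax theorem, for each finite subfamily of $\Q$ there is a single $\boldsymbol\kappa\in\mathcal K$ with $\Gamma(\boldsymbol\kappa,Q)\ge1$ throughout the subfamily. By compactness of $\mathcal K$, some $\boldsymbol\kappa$ has this property for all $Q\in\Q$. The weights $2^{-r}$ sum to less than one, so $\max_r\kappa_r[Q-D]\ge1$ for every $Q\in\Q$. Apply Theorem~\ref{thm:expectations} with $4m$ in place of $m$, taking $\kappa_r=0$ for $r>m$.
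\end{proof}

\paragraph{Consequences}
Suppose that a shift reaches only a $t$ fraction of the test population. An $m$-sample tester for the full shift gives no direct guarantee, since all of its samples come from the shifted part with probability only $t^m$. Moments, however, are homogeneous in $Q-D$, and this yields a general bound.

\begin{corollary}[Partial Shifts]\label{cor:partial}
For any family $\Q$ and any $t\in(0,1]$, let $\Q^{(t)}=\{(1-t)D+tQ:Q\in\Q\}$. Then
\[
\SC(\Q^{(t)})\le O\bigl(\SC(\Q)\cdot t^{-2}\log|\X|\bigr).
\]
\end{corollary}

\begin{proof}
Let $m=\MM(\Q)$, which we may take to be positive and finite, and let $M=\lceil m/t^2\rceil$. Suppose that a prior on $\Q^{(t)}$ is $M$-matching. By \eqref{eq:scaling}, the corresponding prior on $\Q$ satisfies
\[
\bigl|\E\,\kappa[Q-D]\bigr|=t^{-r}\bigl|\E\,\kappa[t(Q-D)]\bigr|\le t^{-r}\|\kappa\|_{M/r}\le\|\kappa\|_{m/r}
\]
for every kernel of order $r\le m$. This contradicts the definition of $m$. So $\MM(\Q^{(t)})\le M$, and the claim follows from the two bounds of Theorem~\ref{thm:main}.
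\end{proof}

The dependence on $t$ is optimal, already for a fair coin against a coin that always lands heads.

Our second consequence concerns sandwiching approximators, which underlie the agnostic TDS learners of \cite{KSV24,CKK24}. Together with Theorem~\ref{thm:main}, it shows that the number of test samples need only grow as the square root of the dimension of the approximating space, for every $D$.

\begin{corollary}[Sandwiching]\label{cor:sandwich}
Let $\mathcal P$ be an $L$-dimensional space of functions on $\X$. Suppose that each $f\in\F$ satisfies $p_-\le f\le p_+$ for some $p_\pm\in\mathcal P$ with $\|p_\pm\|_\infty\le B$ and $\E_D[p_+-p_-]\le\eps/2$, where $B\ge1$. Then $\MM_\eps\le\lceil16B^2\sqrt L/\eps^2\rceil$.
\end{corollary}

\begin{proof}
By the Kiefer--Wolfowitz theorem \cite{KW60}, there is a distribution $\nu$ such that $\|g\|_\infty^2\le L\,\E_\nu[g^2]$ for all $g\in\mathcal P$. Equip $\mathcal P$ with the norm of $L_2(D+\nu)$, and let $\kappa$ be its reproducing kernel. Then $|\kappa|\le L$ and $\|\kappa(z,\cdot)\|_D^2\le\kappa(z,z)\le L$. Hence $\|\kappa\|_n\le\sqrt L/n$ whenever $n\ge\sqrt L$.

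If $Q\in\Q_\eps$, then the mean of one of the sandwiching functions changes by more than $\eps/2$. Therefore
\[
\kappa[Q-D]=\sup_{0\ne g\in\mathcal P}\frac{(\E_Qg-\E_Dg)^2}{\E_D[g^2]+\E_\nu[g^2]}>\frac{\eps^2}{8B^2}.
\]
For $m\ge16B^2\sqrt L/\eps^2$, every prior on $\Q_\eps$ thus violates the matching condition at order $2$.
\end{proof}

\subsection{Agnostic TDS Learning}

To cover continuous marginals, we replace $|\X|$ by the number of cells needed to resolve the class.

\begin{definition}[Resolution]\label{def:resolution}
The pair $(\F,D)$ has \emph{$\eps$-resolution} $N\ge2$ if $\X$ can be partitioned into cells $\X_0,\X_1,\dots,\X_N$, some possibly empty, with the following properties. First, $D(\X_0)\le\eps/8$. Second, for each $f\in\F$ there is $f^+\in\F$ such that $\E_Df^+\le\E_Df+\eps/2$ and $f^+\equiv1$ on every cell $\X_i$, $i\ge1$, that meets $\{f=1\}$.
\end{definition}

On a finite domain we may take singleton cells and $f^+=f$, so every pair has resolution $|\X|$. For the standard Gaussian on $\R^d$, let $\X_0$ be the complement of a centered cube of side $O(\sqrt{\log(2d/\eps)})$, and cut the cube into cells of diameter less than $\rho$. Moving each facet of an intersection of $k$ halfspaces inward or outward by $\rho$ changes its measure by at most $k\rho$. So these sets and their complements have $\log N=O(d\log(2dk/\eps))$. For arbitrary convex sets and their complements, passing to an inner or outer parallel body changes the measure by $O(d^{1/4}\rho)$ \cite{Bal93}, and $\log N=O(d\log(2d/\eps))$.

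Let $H_\eps$ be the metric entropy of $\F$. That is, $2^{H_\eps}$ is the least size of a set $\mathcal G\subseteq\F$ such that each $f\in\F$ has $\Pr_D[f\ne g]\le\eps$ for some $g\in\mathcal G$.

\begin{theorem}\label{thm:tds}
Suppose that $\F=-\F$ and $1\in\F$. The following statements hold under Definition~\ref{def:tds} and under the original formulation.
\begin{enumerate}
\item Every $(\eps,0.01)$-agnostic TDS learner needs at least $\MM_{4\eps}/200$ test samples and at least $H_{2\eps}-1$ training samples. Each bound holds even if samples of the other kind are free.
\item If $(\F,D)$ has $\eps$-resolution $N$, and in particular if $|\X|=N$, then there is an $(8\eps,\delta)$-agnostic TDS learner that uses
\[
O\bigl((\MM_\eps\log N+\eps^{-2})\log(2/\delta)\bigr)
\]
test samples and $O((H_\eps+\log(2/\delta))/\eps^2)$ training samples.
\end{enumerate}
\end{theorem}

The proof uses the reductions between learning and identity testing from \cite{Sta26,BDF26}, and the covering argument of \cite{BI91}. We need a version that counts the two kinds of samples separately and also covers the original formulation. It is proved in Appendix~\ref{app:reduction}.

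\begin{proposition}\label{prop:reduction}
Suppose that $\F=-\F$ and $1\in\F$. In either formulation, an $(\eps,0.01)$-agnostic TDS learner needs $\SC(\Q_{4\eps})$ test samples and $H_{2\eps}-1$ training samples. Conversely, there is an $(8\eps,\delta)$-agnostic TDS learner that uses $O((\SC(\Q_{2\eps})+\eps^{-2})\log(2/\delta))$ test samples and $O((H_\eps+\log(2/\delta))/\eps^2)$ training samples.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tds}]
The first part follows from Proposition~\ref{prop:reduction} and the lower bound of Theorem~\ref{thm:main}. For the second part, it suffices to show that $\SC(\Q_{2\eps})=O(\MM_\eps\log N+1/\eps)$.

Counting the samples in $\X_0$ rejects every $Q$ with $Q(\X_0)>\eps/4$ after $O(1/\eps)$ samples. So consider $Q\in\Q_{2\eps}$ with $Q(\X_0)\le\eps/4$. Discard the empty cells. Let $D_i$ be $D$ conditioned on $\X_i$, or any distribution on $\X_i$ if $D(\X_i)=0$, and put $\widetilde Q=\sum_iQ(\X_i)D_i$. Since $\F=-\F$, some $f\in\F$ has $\E_Qf>\E_Df+2\eps$. Then
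\[
\E_{\widetilde Q}f^+\ge\E_Qf-2Q(\X_0)>\E_Df+3\eps/2\ge\E_Df^++\eps ,
\]
so $\widetilde Q\in\Q_\eps$.

Let $D'$ and $Q'$ be the laws of the cell index under $D$ and $Q$, and let $\Q'$ be the family of all $Q'$ obtained in this way. For a kernel $\kappa$ on $\X^r$, define $\kappa'(i_1,\dots,i_r)=\kappa(D_{i_1},\dots,D_{i_r})$. Then $\kappa'[Q'-D']=\kappa[\widetilde Q-D]$. Moreover $\|\kappa'\|_n\le\|\kappa\|_n$, because neither averaging over the fixed arguments nor conditioning on the cells of the free arguments increases an $L_2$ norm. An $m$-matching prior on $\Q'$ therefore yields one on $\Q_\eps$, and $\MM(\Q')\le\MM_\eps$.

Theorem~\ref{thm:main}, applied to the cell indices, gives a tester for $\Q'$ with $O(\MM_\eps\log N)$ samples. We combine it with the test for $\X_0$, repeating each a constant number of times.
\end{proof}

Table~\ref{table} compares the resulting bounds with the earlier methods on the classes of Appendix~\ref{app:comparison}.

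\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Lower Bound} & \textbf{Upper Bound}\\
\midrule
Rademacher complexity \cite{Sta26,BDF26} & $\Omega(\sqrt k)$ & $\widetilde O(k)$\\
Second moment, best prior, no conditioning & $\Omega(1)$ & none\\
Moment matching number & $\widetilde\Omega(k^{s/(s+1)})$ & $\widetilde O(k^{s/(s+1)})$\\
\bottomrule
\end{tabular}
\caption{Bounds on the number of test samples for the class $\F_s$, with $s$ and $\eps$ fixed and $\eps$ small. The true value is $\Theta(k^{s/(s+1)})$.}
\label{table}
\end{table}

\begin{remark}
These results are statistical, and we make no claim about running time. The upper bound also needs finite resolution. We do not know a comparably sharp characterization for classes without it.
\end{remark}

\begin{thebibliography}{ABDL10}
\small
\bibitem[ABDL10]{ABDL10} L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. \emph{Annals of Statistics}, 2010.
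\bibitem[Bal93]{Bal93} K. Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete \& Computational Geometry}, 1993.
\bibitem[BBC+10]{BBC10} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 2010.
\bibitem[BBH+21]{BBH21} M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem[BDF26]{BDF26} M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.
\bibitem[BI91]{BI91} G. Benedek, A. Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 1991.
\bibitem[BW26]{BW26} A. Buckser, A. Wein. Low-degree upper bounds in statistical testing. arXiv:2612.43765.
\bibitem[CCK+21]{CCK21} C. Canonne, X. Chen, G. Kamath, A. Levi, E. Waingarten. Random restrictions of high dimensional distributions and uniformity testing with subcube conditioning. \emph{SODA}, 2021.
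\bibitem[CKK+24]{CKK24} G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. \emph{NeurIPS}, 2024.
\bibitem[FGR+17]{FGR17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 2017.
\bibitem[FKNP21]{FKNP21} K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 2021.
\bibitem[GKK23]{GKK23} A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem[GLZ00]{GLZ00} E. Gin\'e, R. Lata{\l}a, J. Zinn. Exponential and moment inequalities for $U$-statistics. \emph{High Dimensional Probability II}, 2000.
\bibitem[IS03]{IS03} Yu. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
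\bibitem[KLLM24]{KLLM24} P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{Journal of the AMS}, 2024.
\bibitem[KSV24]{KSV24} A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. \emph{COLT}, 2024.
\bibitem[KW60]{KW60} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem[MMR09]{MMR09} Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT}, 2009.
\bibitem[OZ18]{OZ18} R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. \emph{RANDOM}, 2018.
\bibitem[Pin94]{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem[PW19]{PW19} Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
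\bibitem[Sha16]{Sha16} A. Shamov. On Gaussian multiplicative chaos. \emph{Journal of Functional Analysis}, 2016.
\bibitem[She10]{She10} I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics}, 2010.
\bibitem[Sta26]{Sta26} K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.
\bibitem[Val11]{Val11} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM Journal on Computing}, 2011.
\bibitem[VV11]{VV11} G. Valiant, P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\end{thebibliography}

\appendix

\section{Comparison with Previous Parameters}\label{app:comparison}

Fix an integer $s\ge1$ and $\eps\in(0,1)$, and let $k\to\infty$ through multiples of $s$. Choose a prime $q\in[k^{4s+4},2k^{4s+4}]$, and let $D$ be uniform on $\X=\mathbb F_q^2$. A \emph{curve} is the graph of a polynomial of degree less than $s$. Put $L=k/s$. Let $\F_s$ consist of the functions $f$ for which $\{f=-1\}$ is covered by $L$ curves, together with their negations. Note that $\log|\X|=O(\log k)$.

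\begin{proposition}\label{prop:curves}
The class $\F_s$ has the following properties.
\begin{enumerate}
\item With probability $1-o(1)$, the labelings that $\F_s$ induces on $k^3$ samples from $D$ are exactly those in which one of the two labels occurs at most $k$ times. This set of labelings does not depend on $s$.
\item For every sequence of priors $\pi$ on $\Q_\eps$, we have $\chi^2\bigl(\E_\pi Q^{\otimes(s+1)}\,\|\,D^{\otimes(s+1)}\bigr)\to\infty$.
\item $\SC(\Q_\eps)=\Theta(k^{s/(s+1)})$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are $q^s$ curves, each of measure $1/q$. So $s+1$ samples from $D$ lie on a common curve with probability at most $1/q$. With probability $1-o(1)$, the $k^3$ samples therefore have distinct first coordinates and no curve contains more than $s$ of them. Any $s$ of them lie on a curve by interpolation. This proves the first item.

A union of $L$ curves has measure $o(1)$ under $D$, so every $Q\in\Q_\eps$ gives mass more than $\eps/2$ to such a union. Assign each point of the union to one curve containing it. By convexity, $s+1$ samples from $Q$ are assigned to the same curve with probability at least $\eta=(\eps/2)^{s+1}L^{-s}$. By Cauchy--Schwarz, $1+\chi^2\ge q\eta^2\to\infty$. This proves the second item.

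For the upper bound in the third item, reject if $s+1$ samples lie on a common curve. With $O(k)$ samples from $D$, this has probability $o(1)$. With $\mathrm{Poi}(m)$ samples from $Q\in\Q_\eps$, the numbers of samples assigned to the $L$ curves are independent Poisson variables whose average mean is at least $u=\eps m/(2L)$. The function $u\mapsto\Pr[\mathrm{Poi}(u)\le s]$ is a gamma survival function, so it is decreasing and log-concave. The acceptance probability is thus at most
\[
\Pr[\mathrm{Poi}(u)\le s]^L\le\exp\bigl(-Le^{-u}u^{s+1}/(s+1)!\bigr).
\]
This is below $0.01$ when $m$ is a large constant multiple of $k^{s/(s+1)}$. Since $\mathrm{Poi}(m)\le2m$ with probability $1-o(1)$, a fixed sample of size $2m$ suffices.

For the lower bound, let $Q$ be the equal mixture of the uniform distributions on $L$ independent random curves. Then $Q\in\Q_\eps$. Condition on the first coordinates and the mixture components of $m$ samples. If the first coordinates are distinct and no component is used more than $s$ times, then the second coordinates are independent and uniform. Hence the law of the sample is within total variation distance $m^{s+1}/L^s+m^2/q$ of $D^{\otimes m}$.
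\end{proof}

We next show that Theorem~\ref{thm:main} must depend on the domain.

\begin{proposition}\label{prop:log}
There are arbitrarily large finite domains $\X$, with distributions $D$ and families $\Q$, such that $\SC(\Q)=\Omega(\log|\X|)$ and $\MM(\Q)=O(\log\log|\X|)$.
\end{proposition}

\begin{proof}
Let $\X$ consist of \emph{keys} $v\in\mathbb F_2^d$ and \emph{equations} $(a,b)\in\mathbb F_2^d\times\mathbb F_2$. A sample from $D$ is a uniform key with probability $1/d$ and a uniform equation otherwise. A sample from $Q_v$ is the key $v$ with probability $1/d$, and otherwise is $(a,\langle a,v\rangle)$ for a uniform $a$. Let $\Q=\{Q_v:v\in\mathbb F_2^d\}$.

Except with probability $m/d+2^{m-d}$, a sample of size $m$ contains no key and its vectors $a$ are linearly independent. On this event, a uniform choice of $v$ makes the bits $b$ independent and uniform. Hence $\SC(\Q)=\Omega(d)$.

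Let $\chi_v(a,b)=(-1)^{b+\langle a,v\rangle}$, and let $\chi_v$ vanish on keys. For $r=\lceil\log_2(4d)\rceil$, define $\kappa(x_1,\dots,x_r)=\prod_{i\ge2}\chi_{x_1}(x_i)$ if $x_1$ is a key, and $\kappa=0$ otherwise. The quantity $\chi_w(Q_v-D)$ equals $1-1/d$ if $w=v$ and is zero otherwise. So for large $d$ and every $v$,
\[
\kappa[Q_v-D]=\frac{1-2^{-d}}d\Bigl(1-\frac1d\Bigr)^{r-1}\ge\frac1{2d}.
\]
On the other hand, $|\kappa|\le1$ gives $\|\kappa\|_4\le2^{-r}\le1/(4d)$. No prior on $\Q$ is therefore $4r$-matching.
\end{proof}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

\paragraph{Lower bound on test samples}
Run the learner on simulated training samples $(x,1)$ with $x\sim D$. It accepts $Q=D$ with probability at least $0.99$. If $Q\in\Q_{4\eps}$, then, since $\F=-\F$, some $f\in\F$ has $\Pr_Q[f\ne1]>\Pr_D[f\ne1]+2\eps$. By the triangle inequality, no hypothesis satisfies both
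\[
\Pr_{h,Q}[h\ne1]\le\eps\qquad\text{and}\qquad\Pr_{h,Q}[h\ne f]\le\Pr_D[f\ne1]+\eps .
\]
Both inequalities follow from $\mathsf{SMAE}(\F,h)\le\eps$. In the original formulation we have $\mathsf{opt}=0$, and they follow from soundness for the test labels $1$ and $f$, respectively. The learner's input is the same for these two labelings. In either formulation it therefore rejects $Q$ with probability at least $0.98$, and so it is a tester for $\Q_{4\eps}$.

\paragraph{Lower bound on training samples}
Let $Q=D$, and let $\mathcal G\subseteq\F$ be a finite set whose pairwise disagreements exceed $2\eps$. Label both distributions by a uniformly random $f\in\mathcal G$. With probability at least $0.99$, the learner outputs $h$ with $\Pr_{h,D}[h\ne f]\le\eps$. Once its coins and all unlabeled points are fixed, $m$ labels allow at most $2^m$ outputs. Each output is within $\eps$ of at most one member of $\mathcal G$, so $2^m\ge0.99|\mathcal G|$. A maximal such $\mathcal G$ is thus finite, and it is a $2\eps$-cover. Hence $m\ge H_{2\eps}-1$.

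\paragraph{The learner}
Let $\mathcal G$ be an $\eps$-cover of size $2^{H_\eps}$. By Hoeffding's inequality, the training samples give estimates $c_g$ of $\E_{\bar D}[yg(x)]$ that are within $\eps$ for all $g\in\mathcal G$, with probability at least $1-\delta/4$. Choose $\bar h:\X\to[-1,1]$ with $|\E_D[\bar hg]-c_g|\le\eps$ for all $g\in\mathcal G$, and reject if there is none. When the estimates are accurate, $\E[y\mid x]$ is such a function. Comparing each $f$ with a nearby $g\in\mathcal G$ then gives
\begin{equation}\label{eq:ma}
\bigl|\E_{\bar D}[(y-\bar h(x))f(x)]\bigr|\le2\eps+4\eps=6\eps\qquad\text{for all }f\in\F .
\end{equation}

For the testing phase we use the resampling construction of \cite[Lemma 4.7]{BDF26}, in the form given in \cite{Sta26}. Let $w$ be one of $w_\pm=(1\pm\bar h)/4$, and let $R_w$ be the distribution proportional to $(1-w)D$. Keep a sample $x\sim Q$ with probability $w(x)$, and otherwise replace it by a draw from $R_w$. The resulting law is $Q_w=wQ+(1-\E_Qw)R_w$. It equals $D$ when $Q=D$, and in general
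\begin{equation}\label{eq:resample}
\E_{Q_w}f-\E_Df=\bigl(\E_Q[wf]-\E_D[wf]\bigr)-(\E_Qw-\E_Dw)\,\E_{R_w}f .
\end{equation}

Run three tests, each with error probability $\delta/4$. The first two apply the tester for $\Q_{2\eps}$ to $Q_{w_+}$ and $Q_{w_-}$. The third estimates $\E_Q\bar h$ to within $\eps$ and rejects if the estimate is more than $\eps$ away from $\E_D\bar h$. If all three accept, output a randomized hypothesis $h$ with $\E_h[h(x)]=\bar h(x)$. The sample bounds are as claimed.

With probability at least $1-\delta$, the training estimates are accurate and no test errs. Assume this event. If $Q=D$, the learner accepts. For any $Q$, acceptance implies that $Q_{w_\pm}\notin\Q_{2\eps}$ and $|\E_Qw_\pm-\E_Dw_\pm|\le\eps/2$. By \eqref{eq:resample}, $|\E_Q[w_\pm f]-\E_D[w_\pm f]|\le5\eps/2$ for all $f\in\F$. Since $\bar h=2(w_+-w_-)$, we get $|\E_Q[\bar hf]-\E_D[\bar hf]|\le10\eps$. Together with \eqref{eq:ma}, this gives
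\[
\mathsf{SMAE}(\F,h)=\frac12\sup_{f\in\F}\bigl(\E_{\bar D}[yf(x)]-\E_Q[\bar hf]\bigr)\le\frac{6\eps+10\eps}2=8\eps .
\]
By the triangle inequality, the test error is then at most $\lambda+8\eps$ for every test labeling, so the learner also meets the original formulation. \qed

\end{document}
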